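# ON THE LAST-ITERATE CONVERGENCE OF ADAGRAD-NORM: A CORRECTION AND A SHORT PROOF

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The paper *On the Convergence of AdaGrad-Norm for Non-Convex Optimization* claims that the gradient at the last iterate of AdaGrad-Norm tends to zero almost surely and in mean square. **Both claims are false as stated, so they have no proof at full strength.** The almost sure claim already fails for a bounded $C^\infty$ function of one variable, with i.i.d. samples and stochastic gradients in $\{-1,0,1\}$. We restore both conclusions by adding a weak Sard condition and a condition that the step lengths vanish, and we show that neither can be deleted from the almost sure result. The proof is short and rests on one supermartingale and one inequality for stretches of large gradients. It also gives $\mathbb E\sup_n g(\theta_n)<\infty$ under the original assumptions alone.

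## 1 INTRODUCTION

AdaGrad-Norm is the scalar version of AdaGrad (Duchi et al., 2011; McMahan & Streeter, 2010). Given $\theta_1\in\mathbb R^d$, $\alpha_0>0$ and $S_0\ge0$, it iterates

$$S_n=S_{n-1}+\|\nabla g(\theta_n,\xi_n)\|^2,\qquad \theta_{n+1}=\theta_n-\frac{\alpha_0}{\sqrt{S_n}}\nabla g(\theta_n,\xi_n),\tag{1}$$

with no move when $S_n=0$. The samples $\xi_n$ are independent, and $\mathbb E\,\nabla g(\theta,\xi_n)=\nabla g(\theta)$ for every $\theta$.

Theorems 3.1 and 3.2 of Anonymous (n.d.), which we call the *source paper*, assert that $\nabla g(\theta_n)\to0$ almost surely and in mean square under Assumption 2.1 below. We show where these statements fail and prove a corrected version.

**Technical Challenges.** There are three obstacles.

1. The learning rate depends on the current sample. Once $S_n$ exceeds a fixed constant, multiplying the descent inequality by the previous learning rate absorbs the resulting error.
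2. The squared step lengths need not be summable. The loss can therefore climb while the gradient is small and then fall steeply, infinitely often. This is what breaks the original claim.
3. Mean-square convergence needs a uniform bound on the trajectory. We obtain it from the same inequality that gives almost sure convergence.

**Contribution.**

1. We give counterexamples to both last-iterate theorems of the source paper (Theorem 3.3).
2. We prove corrected theorems for every $\alpha_0>0$ and $S_0\ge0$. Saddle points, unbounded iterates and Gaussian noise are allowed (Theorems 3.1 and 3.2, Property 3.1).
3. We prove the source paper's estimates $\mathbb E\sup_n\|\nabla g(\theta_n)\|^2<\infty$ and $\mathbb ES_n=O(n)$ with no added assumption.

### 1.1 RELATED WORKS

Jin et al. (2022) studied almost sure convergence for losses without saddle points. The closest work to ours is Jin et al. (2024), which obtains $\mathbb E\sup_n g(\theta_n)<\infty$ and both kinds of convergence. Its assumptions include a bounded near-critical set and bounded stochastic gradients where the true gradient is small. Its stability proof uses a corrected Lyapunov function, three interlaced families of stopping times and a chain of auxiliary lemmas. Ours needs neither assumption, and replaces the partition by one maximal inequality. Jin & Wang (2026) treat the same subject. We have not had access to that text and make no comparison with it.

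Several ingredients below are borrowed. The Cauchy–Schwarz estimate in Step 1 follows Wang et al. (2023). Weighting by an extra power of the learning rate comes from Jin et al. (2022). The source paper had the ideas of controlling errors only where the gradient is large and of forbidding upcrossings of non-critical levels. Excursion arguments for gradient convergence appear in Bertsekas & Tsitsiklis (2000). Weak Sard conditions are standard in the ODE method (Benaïm, 1999) and, to our recollection, are also used by Jin et al. (2024).

On the negative side, Jiang (2027) uses small rises followed by a descent for lower bounds under heavy-tailed noise. Ou & Wang (2026) use scheduled rare pulses to rule out last-iterate rates for convex losses. The oracle in our first example is ternary quantization (Wen et al., 2017).

## 2 PROBLEM SETUP AND ASSUMPTIONS

Let $g:\mathbb R^d\to[0,\infty)$ be continuously differentiable. The first assumption is that of the source paper.

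**Assumption 2.1.**

1. *For some $\eta>0$, $g$ is bounded on $J_\eta=\{\theta:\|\nabla g(\theta)\|^2<\eta\}$.*
2. *$\nabla g$ is $\mathcal L$-Lipschitz.*
3. *For some $\sigma_0,\sigma_1\ge0$ and all $\theta,n$, we have $\mathbb E\|\nabla g(\theta,\xi_n)\|^2\le\sigma_0\|\nabla g(\theta)\|^2+\sigma_1$.*

Call $v\in\mathbb R$ an *asymptotic critical value* if $g(x_k)\to v$ and $\nabla g(x_k)\to0$ along some sequence $(x_k)$. Our correction is the following.

**Assumption 2.2.**

1. *The set of asymptotic critical values has empty interior.*
2. *$\|\theta_{n+1}-\theta_n\|\to0$ almost surely.*

If $J_\eta$ is bounded, the asymptotic critical values are the ordinary critical values. Condition (1) then holds for every $g\in C^d$, because these values have measure zero (Sard, 1942). Condition (2) is automatic for the usual noise models, as Property 3.1 shows.

## 3 THEORETICAL RESULTS

The positive results hold for all $\theta_1\in\mathbb R^d$, $\alpha_0>0$ and $S_0\ge0$.

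**Theorem 3.1.** *Under Assumption 2.1, $\liminf_n\|\nabla g(\theta_n)\|=0$ almost surely. If Assumption 2.2 also holds, then*

$$\lim_{n\to\infty}\|\nabla g(\theta_n)\|=0\quad a.s.$$

**Theorem 3.2.** *Under Assumption 2.1, $\mathbb E\sup_n g(\theta_n)<\infty$, and hence $\mathbb E\sup_n\|\nabla g(\theta_n)\|^2<\infty$ and $\mathbb ES_n=O(n)$. If Assumption 2.2 also holds, then*

$$\lim_{n\to\infty}\mathbb E\|\nabla g(\theta_n)\|^2=0.$$

**Property 3.1.** *Under Assumption 2.1, each of the following implies Assumption 2.2(2).*

1. *For some $\delta,D>0$, almost surely $\|\nabla g(\theta_n,\xi_n)\|\le D$ whenever $\|\nabla g(\theta_n)\|<\delta$.*
2. *$\nabla g(\theta,\xi_n)=\nabla g(\theta)+\xi_n$, where the $\xi_n$ are i.i.d. and centered, with finite variance.*

The first case is the noise condition of Jin et al. (2024). The next theorem shows that a correction is unavoidable.

**Theorem 3.3.** *There are one-dimensional examples satisfying Assumption 2.1, with $g$ bounded and $C^\infty$, of the following two kinds.*

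1. *The samples are i.i.d., $|\nabla g(\theta,\xi_n)|\le1$, Assumption 2.2(2) holds, and $\limsup_n|g'(\theta_n)|>0$ almost surely. Such an example exists for every $\alpha_0>0$ and $S_0\ge0$.*
2. *Assumption 2.2(1) holds, and there are deterministic times $n_j\to\infty$ such that, with probability at least $1/2$, $|g'(\theta_{n_j})|\ge1/2$ for all $j$. In particular, $\limsup_n\mathbb E|g'(\theta_n)|^2\ge1/8$.*

In the second example the samples are independent but not identically distributed, which the source paper permits.

## 4 PROOFS

Let $\mathbb E_n$ and $\mathbb P_n$ denote conditioning on $\mathcal F_n=\sigma(\xi_1,\dots,\xi_{n-1})$, and write

$$g_n=g(\theta_n),\quad a_n=\|\nabla g(\theta_n)\|,\quad G_n=\nabla g(\theta_n,\xi_n),\quad s_n=\|\theta_{n+1}-\theta_n\|\le\alpha_0.$$

After adding a constant, assume $g\ge1$. Fix $R$ with $g\le R$ on $J_\eta$. Constants $C$ may depend on $\alpha_0,\mathcal L,\sigma_0,\sigma_1,\eta,R$ and the threshold $\delta$ in use, but never on $n$, $\theta_1$ or $S_0$.

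The descent inequality

$$g(y)\le g(x)+\nabla g(x)^\top(y-x)+\tfrac{\mathcal L}2\|y-x\|^2,$$

applied at $y=x-\nabla g(x)/\mathcal L$, gives $\|\nabla g\|^2\le2\mathcal Lg$. Thus $\sqrt g$ is Lipschitz. Since $s_n\le\alpha_0$ and $g\ge1$,

$$C^{-1}g_n\le g_{n+1}\le Cg_n,\qquad |g_{n+1}-g_n|\le C\sqrt{g_n}\,s_n,\qquad \mathbb E_n\|G_n\|^2\le Cg_n.\tag{2}$$

In particular, each $g_n$ is a bounded random variable. For $\delta>0$, put $\rho^2=1+\sigma_0+\sigma_1/\delta^2$. Then

$$\mathbb E_n\|G_n\|^2\le\rho^2a_n^2\quad\text{on }\{a_n\ge\delta\}.\tag{3}$$

### 4.1 PROOF OF THEOREM 3.1 AND THEOREM 3.2

**Step 1: One supermartingale.** Suppose $S_0>0$, and put $\gamma_n=\alpha_0/\sqrt{S_n}$ and $\Delta_n=\gamma_{n-1}-\gamma_n\ge0$. The descent inequality gives

$$g_{n+1}\le g_n-\gamma_{n-1}\nabla g(\theta_n)^\top G_n+a_n\|G_n\|\Delta_n+\tfrac{\mathcal L}2s_n^2.$$

By Cauchy–Schwarz and $\Delta_n^2\le\gamma_{n-1}\Delta_n$,

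$$\mathbb E_n[a_n\|G_n\|\Delta_n]\le\tfrac12\gamma_{n-1}a_n^2+\tfrac12\,\mathbb E_n\|G_n\|^2\cdot\mathbb E_n\Delta_n.$$

By (2), there is therefore $K=K(\alpha_0,\mathcal L,\sigma_0,\sigma_1)>0$ such that

$$\mathbb E_ng_{n+1}\le g_n-\tfrac12\gamma_{n-1}a_n^2+K\,\mathbb E_n[g_{n+1}\Delta_n+s_n^2].\tag{4}$$

*Until Step 5, assume $S_0\ge S_*:=(2K\alpha_0)^2$,* so that $K\gamma_{n-1}\le1/2$. Multiply (4) by $\gamma_{n-1}$ and use

$$\gamma_{n-1}g_{n+1}=\gamma_ng_{n+1}+g_{n+1}\Delta_n,\qquad s_n^2=\alpha_0^2\Big(1-\frac{\gamma_n^2}{\gamma_{n-1}^2}\Big)\le\frac{2\alpha_0^2\Delta_n}{\gamma_{n-1}}.$$

For $V_n=\gamma_{n-1}(g_n+2K\alpha_0^2)\ge0$, the result is

$$\mathbb E_nV_{n+1}\le V_n-\tfrac12\gamma_{n-1}^2a_n^2-\tfrac12\mathbb E_n[g_{n+1}\Delta_n].$$

Taking expectations and summing gives

$$\mathbb E\sum_{n\ge1}\big(\gamma_{n-1}^2a_n^2+g_{n+1}\Delta_n\big)\le2V_1\le Cg_1.\tag{5}$$

**Step 2: Stretches of large gradients.** Fix $\delta>0$. For $1\le m\le n$, call $[m,n)$ a *$\delta$-run* if $a_k\ge\delta$ for all $m\le k<n$. Empty runs are allowed. Define

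$$I_n=\mathbf 1_{\{a_n\ge\delta\}},\qquad r_n=K\,\mathbb E_n[g_{n+1}\Delta_n+I_ns_n^2].$$

Since $s_n\le\gamma_{n-1}\|G_n\|$, (3) and (5) give

$$\mathbb E\sum_nr_n\le Cg_1.\tag{6}$$

Put $\kappa=\delta^2/(2\rho\delta+2)$. On $\{a_n\ge\delta\}$,

$$\kappa(\mathbb E_ns_n+\gamma_{n-1})\le\kappa\gamma_{n-1}(\rho a_n+1)\le\tfrac12\gamma_{n-1}a_n^2.$$

By (4) and (2), the variables $D_n=I_n(g_{n+1}-g_n+\kappa s_n)$ thus satisfy

$$\mathbb E_nD_n\le r_n-\kappa I_n\gamma_{n-1},\qquad \mathbb E_nD_n^2\le Cg_nr_n.$$

The martingale $M_n=\sum_{k<n}(D_k-\mathbb E_kD_k)$ has predictable quadratic variation

$$\langle M\rangle_T\le C\Big(\max_{n\le T}g_n\Big)\sum_kr_k.\tag{7}$$

Summing $D_k$ over any $\delta$-run $[m,n)$ gives the key inequality:

$$\boxed{\;g_n-g_m+\kappa\sum_{k=m}^{n-1}(s_k+\gamma_{k-1})\le M_n-M_m+\sum_{k=m}^{n-1}r_k.\;}\tag{8}$$

It holds pathwise, so $m$ and $n$ need not be stopping times.

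**Step 3: Stability.** Take $\delta=\sqrt\eta$. Given $n$, let $[m,n)$ be the longest $\delta$-run ending at $n$. Either $m=1$ or $\theta_{m-1}\in J_\eta$, so (2) gives $g_m\le\max\{g_1,CR\}\le Cg_1$. Writing $g_T^*=\max_{n\le T}g_n$, we get from (8)

$$g_T^*\le Cg_1+\sum_kr_k+2\max_{n\le T}|M_n|.$$

Take expectations and apply Lemma A.1(1), (7), Cauchy–Schwarz and (6):

$$\mathbb Eg_T^*\le Cg_1+C\sqrt{g_1\,\mathbb Eg_T^*}.$$

Since $\mathbb Eg_T^*$ is finite, it is at most $Cg_1$. Letting $T\to\infty$ gives

$$\mathbb E\sup_ng_n\le Cg_1.\tag{9}$$

**Step 4: Convergence.** By (2) and (9), $\mathbb ES_n=O(n)$. Fatou's lemma gives $\liminf S_n/n<\infty$ almost surely. Since $\sum_{k\le n}\gamma_k\ge n\gamma_n$, it follows that $\sum_k\gamma_k=\infty$.

By (6), (7), (9) and Lemma A.1(2), both $M_n$ and $\sum_{k<n}r_k$ converge almost surely. The right side of (8) is therefore at most some $\varepsilon_m$, independent of $n$, with $\varepsilon_m\to0$. Fix a path on which $(g_n)$ is bounded and these facts hold for every $\delta\in\{1,\frac12,\frac13,\dots\}$.

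*(a) For each such $\delta$, $a_n<\delta$ infinitely often.* Otherwise (8) would hold for some fixed $m$ and all $n\ge m$. This would give $\kappa\sum_{k\ge m}\gamma_{k-1}\le g_m+\varepsilon_m$, a contradiction.

Now suppose that Assumption 2.2(1) holds and that $s_n\to0$ on this path. Then $g_{n+1}-g_n\to0$ by (2).

*(b) The sequence $g_n$ converges.* Otherwise, choose $v$ strictly between its lower and upper limits that is not an asymptotic critical value. For small enough $\delta$, the interval $[v-\delta,v+\delta]$ lies strictly between these limits, and $\|\nabla g\|\ge\delta$ wherever $|g-v|\le\delta$. The upcrossings of this interval give $\delta$-runs $[m,n)$, with $m$ arbitrarily large, such that $g_{m-1}<v-\delta$ and $g_n>v+\delta$. By (8),

$$2\delta<g_n-g_{m-1}\le\varepsilon_m+|g_m-g_{m-1}|\longrightarrow0,$$

a contradiction.

*(c) The sequence $a_n$ tends to zero.* Fix $\delta$, and let $[m,n)$ be the longest $\delta$-run ending at $n$. By (a), $m\to\infty$ as $n\to\infty$. Also $a_{m-1}<\delta$ once $m>1$. The Lipschitz bound on $\nabla g$, (8) and (b) give

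$$a_n\le\delta+\mathcal L\sum_{k=m-1}^{n-1}s_k\le\delta+\mathcal Ls_{m-1}+\frac{\mathcal L}{\kappa}(g_m-g_n+\varepsilon_m)\longrightarrow\delta.$$

Since $\delta$ is arbitrarily small, $a_n\to0$.

**Step 5: Arbitrary $S_0\ge0$.** Let

$$\tau=\inf\{n\ge0:S_n\ge S_*\},\qquad N_\delta=\#\{1\le n\le\tau:a_n\ge\delta\}.$$

On $\{a_n\ge\delta\}$, unbiasedness, Cauchy–Schwarz and (3) give

$$a_n\le\mathbb E_n\|G_n\|\le\tfrac12a_n+\rho a_n\,\mathbb P_n(\|G_n\|\ge a_n/2)^{1/2}.$$

So at each such index, $S$ increases by at least $\delta^2/4$ with conditional probability at least $q=1/(4\rho^2)$. Any $\ell=\lceil4S_*/\delta^2\rceil$ such increases bring $S$ up to $S_*$. Grouping these indices into consecutive batches of size $\ell$ yields

$$\mathbb P(N_\delta>j\ell)\le(1-q^\ell)^j,\qquad\text{and hence}\quad\mathbb EN_\delta^2<\infty.$$

In particular, $a_n\to0$ almost surely on $\{\tau=\infty\}$. Moreover, $\sqrt{g_n}$ changes by at most $C$ per step. Counting steps from the last visit to $J_\eta$, or from the start if there is none, gives

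$$\sup_{n\le\tau+1}\sqrt{g_n}\le\sqrt{\max\{g_1,R\}}+C(N_{\sqrt\eta}+1).$$

Thus $\mathbb E\sup_{n\le\tau+1}g_n<\infty$.

On $\{\tau=t\}$, conditionally on $\mathcal F_{t+1}$, the remaining iterates are an instance of (1) started from $\theta_{t+1}$ with accumulator $S_t\ge S_*$. Step 4 applies to them, which proves Theorem 3.1. By (9),

$$\mathbb E\Big[\mathbf 1_{\{\tau<\infty\}}\sup_{n>\tau}g_n\Big]\le C\,\mathbb E\big[\mathbf 1_{\{\tau<\infty\}}g_{\tau+1}\big]<\infty.$$

Hence $\mathbb E\sup_ng_n<\infty$, and $\mathbb ES_n=O(n)$ by (2). Finally, $a_n^2\le2\mathcal L\sup_kg_k$, so Theorem 3.1 and dominated convergence complete the proof of Theorem 3.2. ∎

### 4.2 PROOF OF THEOREM 3.3

**Part (1): A staircase with cliffs.** We make the iterates follow a fixed grid, and we let the loss rise only between grid points.

Put $h_k=\alpha_0/\sqrt{S_0+k}$, $x_0=0$ and $x_k=h_1+\dots+h_k=2\alpha_0\sqrt k+O(1)$. Fix a nondecreasing $C^\infty$ function $\chi$ equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$. Define

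$$\psi(x)=\sum_{k\ge1}\frac1k\,\chi\Big(\frac{x-x_{k-1}}{h_k}\Big),\qquad\omega(x)=2\sum_{j\ge1}\chi(x-e^j),\qquad f=\psi-\omega-\arctan.$$

The sums are locally finite, so $f$ is $C^\infty$. It has three further properties.

- **$f$ is bounded.** Both $\psi$ and $\omega$ vanish for $x\le0$ and equal $2\ln x+O(1)$ as $x\to\infty$.
- **$f'$ and $f''$ are bounded.** Within each sum the transition intervals have disjoint interiors, and $1/(kh_k)$ and $1/(kh_k^2)$ are bounded.
- **$f'(x_k)<0$ for all $k$, and $\limsup_k|f'(x_k)|=2\max\chi'>0$.** Indeed, $\psi'(x_k)=0$, so $f'(x_k)=-\omega'(x_k)-(1+x_k^2)^{-1}$. Moreover $x_k\to\infty$ and $h_k\to0$.

Let $g=c(f-\inf f)$, with $c>0$ chosen so that $|g'|\le1$. Take $\xi_n$ i.i.d. uniform on $(0,1)$ and set

$$\nabla g(\theta,\xi)=\operatorname{sign}(g'(\theta))\,\mathbf 1_{\{\xi\le|g'(\theta)|\}}.$$

This oracle is unbiased. Assumption 2.1 holds with $\sigma_0=0$, $\sigma_1=1$ and any $\eta$.

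Start at $\theta_1=0$. At position $x_k$ with accumulator $S_0+k$, the oracle returns $0$ or $-1$. The value $0$ changes nothing. The value $-1$ has probability $|g'(x_k)|>0$ and moves the state to $(x_{k+1},S_0+k+1)$. Almost surely, then, the iterates visit all the $x_k$ in order. Hence $s_n\to0$, while

$$\limsup_n|g'(\theta_n)|=2c\max\chi'>0.$$

**Part (2): Jumps from a valley to a summit.** Take $g(\theta)=1+\cos\theta$, whose asymptotic critical values are $0$ and $2$. Let $\alpha_0=4$, $S_0=64$ and $\theta_1=1/16$. All learning rates are then at most $1/2$.

Let $\xi_n=(U_n,B_n)$, where the $U_n$ are i.i.d. uniform on $(0,1)$ and the $B_n\ge0$ are deterministic. Set

$$\nabla g(\theta,(U,B))=\begin{cases}B\operatorname{sign}(g'(\theta))\,\mathbf 1_{\{U\le|g'(\theta)|/B\}},&\text{if }B\ge1\text{ and }|g'(\theta)|\le1/B,\\ g'(\theta),&\text{otherwise.}\end{cases}$$

The oracle is unbiased with second moment at most $1$, so Assumption 2.1 holds.

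We choose the $B_n$ in rounds $j=1,2,\dots$. Each round is designed for a deterministic starting state whose position, modulo $2\pi$, lies in $(0,1/16]$.

*Descent.* Use $B_n=0$, so that $\theta_{n+1}=\theta_n+\gamma_n\sin\theta_n$. Modulo $2\pi$, the iterates increase inside $(0,\pi)$. Since

$$\sqrt{S_n}-\sqrt{S_{n-1}}\le\frac{\sin^2\theta_n}{\sqrt{S_n}}\le\frac{\theta_{n+1}-\theta_n}4,$$

continuing forever would keep $S_n$ bounded. This would force $\sin\theta_n\to0$, and so $\theta_n\uparrow\pi$. We can therefore stop at a state $(\pi-u,S)$ with $0<u\le1/(2\sqrt S)\le1/16$. Steps have length at most $1/2$, so at some deterministic time $n_j$ of this phase the position lies in $[\pi/6,5\pi/6]$, where $|g'|\ge1/2$.

*Jump.* Put $p=\sin u/(2\sqrt S)$. Choose, in this order:

- an integer $T$ with $(1-p)^T\le2^{-j-2}$;
- $v\in(0,u]$ with $Tv\le2^{-j-2}$;
- $B\in[\sqrt S,2\sqrt S]$ with $4B/\sqrt{S+B^2}=\pi+u+v$.

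The last choice is possible because the left side ranges over $[2\sqrt2,8/\sqrt5]\supset[\pi,\pi+\frac18]$. Use this $B$ for $T$ steps. Note that $|g'|\le1/B$ at both $\pi-u$ and $2\pi+v$.

At $(\pi-u,S)$, each step either changes nothing or, with probability at least $p$, moves the state to $(2\pi+v,S+B^2)$. There, each step changes the state with probability at most $v$. So the round ends at $(2\pi+v,S+B^2)$, except with probability at most $2^{-j-1}$. This is the starting state for which the next round is designed.

All rounds go as designed with probability at least $1-\sum_{j\ge1}2^{-j-1}=1/2$. On that event, $|g'(\theta_{n_j})|\ge1/2$ for every $j$. ∎

## 5 CONCLUSION

The assumptions of the source paper imply that AdaGrad-Norm is stable, but they do not imply last-iterate convergence. With a weak Sard condition and vanishing step lengths, both kinds of convergence follow from inequality (8). We have not settled whether the mean-square claim holds under Assumption 2.1 alone when the samples are also identically distributed. The averaged-iterate rates of the source paper are separate claims and are not treated here.

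## REFERENCES

Anonymous. On the convergence of AdaGrad-Norm for non-convex optimization. Manuscript under double-blind review, n.d.

M. Benaïm. Dynamics of stochastic approximation algorithms. *Séminaire de Probabilités XXXIII*, 1999.

D. P. Bertsekas and J. N. Tsitsiklis. Gradient convergence in gradient methods with errors. *SIAM J. Optim.*, 10(3):627–642, 2000.

D. L. Burkholder and R. F. Gundy. Extrapolation and interpolation of quasi-linear operators on martingales. *Acta Math.*, 124:249–304, 1970.

J. Duchi, E. Hazan, and Y. Singer. Adaptive subgradient methods for online learning and stochastic optimization. *JMLR*, 12, 2011.

W. Jiang. When does AdaGrad-Norm converge under heavy-tailed noise? arXiv:2612.48379, 2027.

R. Jin and X. Wang. Long-run dynamics of AdaGrad-Norm: Trajectory stability and asymptotic stationarity. arXiv:2601.01853v2, 2026.

R. Jin, X. Wang, and B. Wang. Stability and convergence analysis of AdaGrad for non-convex optimization via novel stopping time-based techniques. arXiv:2409.05023, 2024.

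R. Jin, Y. Xing, and X. He. On the convergence of mSGD and AdaGrad for stochastic optimization. *ICLR*, 2022.

H. B. McMahan and M. Streeter. Adaptive bound optimization for online convex optimization. arXiv:1002.4908, 2010.

W. Ou and X. Wang. Revisiting AdaGrad in stochastic convex optimization: Last iterates, high probability, and lower bounds. arXiv:2609.32729, 2026.

A. Sard. The measure of the critical values of differentiable maps. *Bull. Amer. Math. Soc.*, 48:883–890, 1942.

B. Wang, H. Zhang, Z. Ma, and W. Chen. Convergence of AdaGrad for non-convex objectives: Simple proofs and relaxed assumptions. *COLT*, 2023.

W. Wen et al. TernGrad: Ternary gradients to reduce communication in distributed deep learning. *NeurIPS*, 2017.

D. Williams. *Probability with Martingales*. Cambridge University Press, 1991.

## A USEFUL LEMMAS

**Lemma A.1.** *Let $(M_n,\mathcal F_n)$ be a real martingale with $M_1=0$ and $\mathbb EM_n^2<\infty$ for each $n$. Put $\langle M\rangle_n=\sum_{k<n}\mathbb E[(M_{k+1}-M_k)^2\mid\mathcal F_k]$.*

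1. *(Burkholder & Gundy, 1970.) There is an absolute constant $c$ such that $\mathbb E\max_{n\le T}|M_n|\le c\,\mathbb E\big[\langle M\rangle_T^{1/2}\big]$ for all $T$.*
2. *(Williams, 1991, §12.13.) $M_n$ converges almost surely to a finite limit on $\{\langle M\rangle_\infty<\infty\}$.*

## B PROOF OF PROPERTY 3.1

(1) If $S_n$ stays bounded, then either it is always zero or it has a positive limit and $G_n\to0$. In both cases $s_n\to0$. If $S_n\to\infty$, then $\tau<\infty$. Applying (6) after time $\tau$, as in Step 5, gives $\sum_nI_ns_n^2<\infty$ almost surely. For the remaining indices, $(1-I_n)s_n\le\alpha_0D/\sqrt{S_n}\to0$.

(2) If $\xi_1=0$ almost surely, case (1) applies, so assume $\mathbb E\|\xi_1\|^2>0$. The first part of Theorem 3.2 gives $\sup_na_n<\infty$ almost surely. By Lemma A.1(2), the series $\sum_kk^{-1}\nabla g(\theta_k)^\top\xi_k$ converges almost surely. Since

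$$\|G_k\|^2\ge\|\xi_k\|^2+2\nabla g(\theta_k)^\top\xi_k,$$

Kronecker's lemma and the strong law of large numbers give $\liminf S_n/n\ge\mathbb E\|\xi_1\|^2>0$. The strong law also gives $\|\xi_n\|^2/n\to0$, and hence $\|G_n\|^2/n\to0$. Therefore $s_n^2=\alpha_0^2\|G_n\|^2/S_n\to0$. ∎
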